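# Fair Personalized Pricing When the Market Reopens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capping the difference or the ratio between the prices of a perfectly informed monopoly gives consumers surplus, but in a single period it also excludes low-value consumers [Xu et al., 2022]. We ask what the two caps do when the monopoly can move its price range every period. Consumers buy once and are forward-looking. Their values have a continuous distribution with finite mean, supported on an interval that starts at marginal cost. The monopoly publishes its range, quotes privately within it, and never prices below cost. We consider all equilibria in public strategies, stationary or not.

Under an $\epsilon$-difference cap with any $\epsilon>0$, equilibrium exists, profit is unique, and the market clears within a number of periods that does not depend on the discount factor. As the discount factor tends to one, every equilibrium approaches the efficient outcome of a price ceiling at cost plus $\epsilon$, uniformly in $\epsilon$. A cap on the ratio of margins gives no such guarantee. If the density at cost is positive and finite, the limit of total surplus can be anything between zero and the first best.

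## 1 Introduction

A seller who knows every consumer's value can take the whole surplus. Xu et al. [2022] study two remedies that restrict only the spread of prices: a bound $\epsilon$ on their difference, and a bound $\gamma$ on the ratio of margins. In a single period the two work in much the same way. The monopoly raises its lowest price in order to be allowed a higher top price. High-value consumers gain, low-value consumers are shut out, and total surplus falls.

The excluded consumers are still willing to pay more than cost. If the cap compares prices quoted at the same time, the monopoly can lower its whole range tomorrow and serve them. That lowers the top of the range too, so high-value consumers have a reason to wait. *What do the two caps achieve when the market reopens?*

We answer this for a good that each consumer buys once, with a common discount factor $\delta$. Values have finite mean and are spread continuously over an interval starting at cost. Ranges are public and lie at or above cost, and quotes are private. "Equilibrium" always means equilibrium in public strategies (Definition 3.2). There are three results.

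1. **Uniqueness.** Under a difference cap with $\epsilon>0$, all equilibria give the same profit and clear the market by an explicit date that does not depend on $\delta$ (Theorem 4.2). No regularity or hazard rate condition is needed.
2. **Efficiency.** As $\delta\to1$, these equilibria approach the outcome in which every consumer buys at once at margin $\min\{v,\epsilon\}$, where $v$ is her value net of cost. The convergence is uniform over $\epsilon>0$ (Theorem 4.3).
3. **Indeterminacy under the ratio cap.** Suppose the density at cost is positive and finite. Then the one-period outcome of every range of margins $[\ell,\gamma\ell]$, with $\ell$ inside the support, is a limit of equilibrium outcomes (Theorem 4.4).

The two caps part ways at the bottom of the market. Once all remaining values are within $\epsilon$ of cost, the difference cap lets the monopoly take all remaining surplus immediately. No future reward can persuade it to wait, and slow price paths unravel from the end. A ratio cap shrinks with the market and never reaches this point.

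Within this model, the results have three implications for policy.

- When prices can be revised often, the difference cap redistributes surplus at almost no cost in efficiency. It acts as a cost-plus ceiling, although the cap refers to neither cost nor demand.
- A small allowance for personalization gives consumers a better guarantee than a ban. Under a ban, some equilibria leave them almost nothing. Under a small allowance, every equilibrium gives them almost everything when $\delta$ is near one.
- With positive cost, it matters whether a ratio cap is written on margins or on prices. A cap $\gamma>1$ on prices behaves like a difference cap.

## 2 Related works

**Regulation of personalized prices.** The two caps and the perfectly informed monopoly come from Xu et al. [2022]. Cohen et al. [2022] study fairness constraints across groups, and Vickers [2020] studies the regulation of relative prices. Munagala et al. [2024] describe the surplus region of Bergemann et al. [2015] when prices must lie in a fixed interval. These models have one period.

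**Durable goods monopoly.** Coase [1972] argued that a monopoly which can cut its uniform price quickly loses its market power. Fudenberg et al. [1985] and Gul et al. [1986] proved essential uniqueness and the Coase conjecture when the lowest value exceeds cost, under a condition on the lower tail. Without such a gap, Ausubel and Deneckere [1989] showed that nonstationary equilibria sustain any limit profit up to the static monopoly profit. Our market has no gap, and with $\epsilon=0$ and $\gamma=1$ it is their game. We show that their multiplicity disappears for every $\epsilon>0$ and survives for every $\gamma$ when $\epsilon=0$.

The closest precedent for our limit is Nava and Schiraldi [2019]. For a seller of several varieties, they show that profit in stationary equilibria converges to the best static profit among market-clearing prices. Our limit has the same interpretation. Here it holds without stationarity or a gap, and the outcome is efficient. Bagnoli et al. [1989] study an informed seller who faces finitely many buyers and posts one price per period. Butz [1990] studies best-price provisions, which link prices across periods. Our caps do not link periods.

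**Techniques.** Several ideas are borrowed.

- Induction on the highest remaining value and the deviation that speeds up sales come from Fudenberg et al. [1985] and Gul et al. [1986].
- Existence by approximation follows Fudenberg et al. [1985] and Ausubel and Deneckere [1989].
- The slowly falling geometric path with a Coasian punishment is due to Ausubel and Deneckere [1989].
- Private quotes are treated with passive beliefs, as in McAfee and Schwartz [1994].

The additional difficulty here is that today's revenue depends on what every buyer would gain by waiting. With a uniform price only the marginal buyer matters. Our induction must therefore order whole functions, and two different continuations can give the same prices to all consumers who are present. Lemma A.4 resolves these ties.

## 3 Preliminaries

### 3.1 Notations

Marginal cost is zero until Section 4.5. A unit mass of consumers has values $V\sim F$ on $[0,U]$, where $U\le\infty$. The monopoly observes each value. Write $H(x)=\int_0^x v\,dF(v)$.

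**Definition 3.1 (Cap).** Fix $\gamma\ge1$ and $\epsilon\ge0$, and let $g(l)=\gamma l+\epsilon$. A set of prices satisfies the cap if it lies in $[l,g(l)]$ for some *floor* $l\ge0$. The $\epsilon$-difference cap is the case $\gamma=1$. The $\gamma$-ratio cap is the case $\epsilon=0$.

In a single period, a monopoly using the range $[l,u]$ charges each consumer the price in the range nearest to her value. Producer and consumer surplus are then
$$
\mathrm{PS}(l,u)=\int_l^U\min\{v,u\}\,dF(v),\qquad \mathrm{CS}(l,u)=\mathbb E(V-u)^+ .
$$

### 3.2 Assumptions on willingness to pay

Throughout, $F$ is continuous and strictly increasing on $[0,U]$, with $F(0)=0$ and $\mathbb EV<\infty$. Theorem 4.4 also uses the condition
$$
\lim_{x\downarrow0}F(x)/x\in(0,\infty).\tag{D}
$$
All of these hold for the uniform and exponential distributions, the logistic distribution conditioned on $V\ge0$, and shifted power laws with finite mean.

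### 3.3 The repeated market

Periods are $t=0,1,2,\dots$, and everyone discounts by $\delta\in(0,1)$. Each period runs as follows.

1. A public random signal is drawn. It serves only as a randomization device.
2. The monopoly publishes a floor $l\ge0$.
3. It privately quotes each remaining consumer a price in $[l,g(l)]$.
4. Each consumer either buys and leaves, or waits.

A *history* $h$ lists the signals and floors of completed periods. Strategies are measurable and *public*. The floor depends on the history and the current signal. A quote depends on these, the floor and the consumer's value. Her response depends on all of these and her current quote. It is convenient to define strategies for every $v\ge0$.

**Definition 3.2 (Equilibrium).** A profile of public strategies is an equilibrium if the following hold after every history and signal, on or off the path.

- **(E1)** After every floor and quote, each consumer acts optimally, and buys when indifferent.
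- **(E2)** After every floor, the quote to each value $v$ maximizes the discounted profit from a consumer with that value, given future play. This includes a consumer who should already have bought.
- **(E3)** Facing the consumers whom the prescribed quotes have left, the monopoly cannot gain by changing its present and future floors and quotes.

We write $\mathrm{PS}$, $\mathrm{CS}$ and $\mathrm{TS}=\mathrm{PS}+\mathrm{CS}$ for expected discounted surpluses. Let $\Pi_h$ be the continuation profit at $h$, and let $W_h(v)$ be the continuation payoff of a consumer present at $h$. Put
$$
q_h(v)=v-W_h(v),\qquad b_h(v)=v-\delta W_h(v).
$$
Thus $b_h(v)$ is the most she will pay in the last period of $h$.

**Proposition 3.1.** *In any equilibrium, let $h'$ extend $h$ by one period with floor $l$.*

1. *A remaining consumer with $v>0$ buys in that period if and only if $b_{h'}(v)\ge l$. She then pays $\min\{g(l),b_{h'}(v)\}$.*
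2. *The function $q_h$ is nondecreasing and 1-Lipschitz, it satisfies $\min\{v,\epsilon\}\le q_h(v)\le v$, and*
$$
q_h=\mathbb E\big[\min\{g(l),b_{h'}\}\mid h\big],\qquad b_{h'}(v)=(1-\delta)v+\delta q_{h'}(v).\tag{1}
$$
3. *Up to a null set, the consumers present at $h$ are those with values below a number $x_h$, called the state. We have $b_{h'}(x_{h'})\le l$, with equality if $x_{h'}<x_h$. If $x_h>0$, then $x_{h'}=0$ exactly when $l=0$.*

So the one-period pricing rule survives, with each value reduced by the option of waiting. We call $\min\{g(l),b_{h'}\}$ the *price function* of the period. All proofs are in Appendix A.

## 4 Per-period caps and their impacts on social welfare

We first establish existence and uniqueness. We then find the welfare effects of the two caps, compare them, and allow a positive cost.

### 4.1 Existence and uniqueness

**Proposition 4.1.** *An equilibrium exists for every $\gamma\ge1$, $\epsilon\ge0$ and $\delta\in(0,1)$.*

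**Theorem 4.2.** *Let $\epsilon>0$, $\gamma\ge1$ and $\delta\in(0,1)$. All equilibria give the same profit. Almost surely, the first floor determines the rest of the outcome, and the market clears in a period no later than*
$$
N=1+\frac{\mathbb E(V-\epsilon)^+}{H(\epsilon)} .
$$

*Remark.* The profit is the value of the dynamic program in Lemma A.1. Equilibrium outcomes can differ only if that program has several optimal first moves.

### 4.2 $\epsilon$-difference cap: the drop in total surplus vanishes

**Theorem 4.3.** *Let $\epsilon>0$ and $\gamma\ge1$. For an equilibrium, put $\Delta=\mathbb E(V-\epsilon)^+-\mathrm{CS}$. Then*
$$
0\le \mathrm{PS}-\mathbb E\min\{V,\epsilon\}\le\Delta,\qquad 0\le\mathbb EV-\mathrm{TS}\le\Delta,
$$
*and*
$$
\Delta\le(1-\delta)\,N\,\mathbb E(V-\epsilon)^+ .
$$
*Moreover, for fixed $F$ and $\gamma$, the supremum of $\Delta$ over all $\epsilon>0$ and all equilibria tends to zero as $\delta\to1$.*

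*Remark.* The last statement does not follow from the preceding bound, because $N\to\infty$ as $\epsilon\to0$. It says that a single threshold on $\delta$ works for every positive allowance, however small.

### 4.3 $\gamma$-ratio cap: every range can be sustained

**Theorem 4.4.** *Let $\epsilon=0$ and $\gamma\ge1$, and assume (D). Fix $\ell\in(0,U)$ and $\eta>0$. For every $\delta$ close enough to one, there is an equilibrium with*
$$
|\mathrm{PS}-\mathrm{PS}(\ell,\gamma\ell)|<\eta,\qquad|\mathrm{CS}-\mathrm{CS}(\ell,\gamma\ell)|<\eta .
$$

*Remark.* This includes the monopoly's best one-period range, together with its deadweight loss. The case $\gamma=1$ is the result of Ausubel and Deneckere [1989].

### 4.4 $\epsilon$-difference cap vs $\gamma$-ratio cap

The range $[\ell,\gamma\ell]$ yields total surplus $\mathbb EV-H(\ell)$, which takes every value in $(0,\mathbb EV)$ as $\ell$ varies. Theorems 4.3 and 4.4 therefore give a dichotomy.

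**Corollary 4.5.** *Assume (D). For every $\gamma\ge1$,*
$$
\lim_{\delta\to1}\ \inf_{\text{equilibria}}\mathrm{TS}=\begin{cases}\mathbb EV,&\epsilon>0,\\ 0,&\epsilon=0.\end{cases}
$$

*Remark.* As $\epsilon$ runs over $(0,U)$, the limits in Theorem 4.3 give every division of $\mathbb EV$ into two positive shares. They also improve on every one-period range $[l,u]$ with $l>0$. In the limit, a per-period difference cap with $\epsilon=u$ gives the same consumer surplus as that range and raises profit by $H(l)$.

### 4.5 General cases when marginal cost is positive

Suppose cost is $c>0$ and floors are at least $c$. Consumers with values below $c$ never buy. Remove them and subtract $c$ from all values and prices. The results then apply whenever the conditional distribution of $V-c$ satisfies the assumptions of Section 3.2.

A difference cap is unchanged by this shift, so its limit is a price ceiling at $c+\epsilon$. The ratio cap of Xu et al. [2022] is imposed on margins, so it falls under Theorem 4.4. A ratio cap on prices themselves becomes $g(l)=\gamma l+(\gamma-1)c$. For $\gamma>1$ it falls under Theorems 4.2 and 4.3, and its limit is a price ceiling at $\gamma c$.

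## 5 An example

Let $F$ be uniform on $[0,1]$, $\gamma=1$ and $\tfrac12<\epsilon<1$. Write $d=1-\delta$. Here $N<2$, so the market clears by period 1, at floor zero. In period 0, a consumer will therefore pay up to
$$
b(v)=\min\{v,\ \epsilon+d(v-\epsilon)\}.
$$
Raising the first floor above $\epsilon$ only postpones sales. A first floor $l\le\epsilon$ earns
$$
\int_l^1\min\{b(v),l+\epsilon\}\,dv+\delta l^2/2,
$$
whose derivative is $(1-\epsilon-l/d)^+-d\,l$. Hence
$$
l=\frac{d(1-\epsilon)}{1+d^2},\qquad \mathbb EV-\mathrm{TS}=\frac{d^3(1-\epsilon)^2}{2(1+d^2)^2}.
$$
Setting $d=1$ recovers the one-period floor $(1-\epsilon)/2$ and loss $(1-\epsilon)^2/8$. At $\delta=0.9$, less than $0.4\%$ of that loss remains.

## 6 Conclusions

Two caps that act alike in one period act very differently when the market reopens often. Any additive allowance makes every equilibrium nearly efficient, and its size determines the division of surplus. A purely proportional allowance on margins leaves welfare undetermined under (D). These conclusions concern public strategies, private quotes and a fixed population that buys once. We have not treated public quotes, arriving consumers or imperfect knowledge of values.

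## A Omitted proofs

### A.1 Proof of Proposition 3.1

By (E1), $0\le W_h(v)\le v$, and a quote is accepted exactly when it is at most $b=b_{h'}(v)$. The payoffs of a consumer and of the monopoly from their trade sum to at most $v$. A rejection therefore leaves the monopoly at most $\delta(v-W_{h'}(v))$, which is less than $b$ when $v>0$. By (E2), it quotes $\min\{g(l),b\}$ whenever $b\ge l$. If $b<l$, every permitted quote is rejected. This proves part 1.

In each case the consumer receives $\max\{v-g(l),\delta W_{h'}(v)\}$, which gives (1). For fixed $v$, recursion (1) is a $\delta$-contraction on bounded functions of the history. Iterate it from $q(v)=v$. Each iteration preserves the properties in part 2, so the limit has them.

Finally, $b_{h'}$ is a continuous increasing bijection of $[0,\infty)$. Part 3 follows with $x_{h'}=\min\{x_h,b_{h'}^{-1}(l)\}$. ∎

### A.2 Proof of Proposition 4.1

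We first describe deterministic paths. For a sequence $\omega=(y_k,l_k)_{k\ge0}$ of states and floors, let $\sigma\omega$ be the sequence with its first term removed. Define
$$
p_\omega(v)=v-\sup_{k\ge0}\delta^k\big(v-g(l_k)\big)^+,\qquad b_\omega(v)=(1-\delta)v+\delta p_{\sigma\omega}(v).
$$
Then $p_\omega=\min\{g(l_0),b_\omega\}$. The function $p_\omega$ is nondecreasing in $v$ and in every floor, and it lies between $\min\{v,\epsilon\}$ and $v$.

Call $\omega$ a *plan* if $U\ge y_0\ge y_1\ge\dots\ge0$ and $l_k=b_{\sigma^k\omega}(y_k)$ for all $k$, with the convention $b_\omega(\infty)=\infty$. In a plan, $(1-\delta)y_k\le l_k\le y_k$. The profit from following it from a state $x=y_{-1}\ge y_0$ is
$$
J(x,\omega)=\sum_{k\ge0}\delta^k\int_{y_k}^{y_{k-1}}p_{\sigma^k\omega}\,dF=\int_{y_0}^xp_\omega\,dF+\delta J(y_0,\sigma\omega).
$$

Let $\tau(v)=\inf\{k:v\ge y_k\}$ be the purchase date. For $v<y_0$ we have $b_\omega(v)<l_0$, so $v-p_\omega(v)=\delta(v-p_{\sigma\omega}(v))$. Iterating this identity expresses profit as total surplus minus consumer surplus:
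$$
J(x,\omega)=\int_0^x\big[\delta^{\tau(v)}v-(v-p_\omega(v))\big]dF\ \le\ \int_0^xp_\omega\,dF.\tag{2}
$$

Give the space of sequences in $[0,U]^2$ its compact product topology, including the point $\infty$ if $U=\infty$. Discounting makes $p_\omega(v)$ jointly continuous in $(\epsilon,\omega,v)$. Hence limits of plans are plans, and $J$ is continuous by dominated convergence. Both facts remain true when $\epsilon$ varies.

**Lemma A.1.** *Let $\epsilon>0$. There are plans $\omega_y$, $y\in[0,U]$, with first state $y$ and the following properties. Write $p_y$, $b_y$ and $J(x,y)$ for the objects of $\omega_y$, and $L(y)$ for its first floor.*

1. *The maximum $R(x)=\max_{y\le x}J(x,y)$ exists. Its set of maximizers $M(x)$ has a largest element $T(x)$, and $\sigma\omega_x=\omega_{T(x)}$.*
2. *The map $y\mapsto\omega_y$ is nondecreasing and right-continuous, and $L$ is strictly increasing.*
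3. *For $x<x'$, we have $0\le R(x')-R(x)\le H(x')-H(x)$.*
4. *There are points $\min\{\epsilon,U\}=X_0<\dots<X_m=U$ with*
$$
H(X_{i+1})-H(X_i)<(1-\delta)H(\epsilon).\tag{3}
$$
*We have $M(x)=\{0\}$ and $R(x)=H(x)$ for $x\le X_0$, and $M(x)\subseteq[0,X_i]$ for $x\le X_{i+1}$.*

*Proof.* Points satisfying (3) exist because $H$ is continuous and bounded. We construct the plans on successive intervals.

For $y\le X_0$, let $\omega_y=((y,y),(0,0),(0,0),\dots)$. For $0<y\le x\le X_0$ we have
$$
J(x,y)\le H(x)-(1-\delta)H(y)<H(x)=J(x,0).
$$
So all properties hold on $[0,X_0]$.

Suppose they hold on $[0,X]$, where $X=X_i$, and let $x\in(X,X_{i+1}]$. For $y\le X$,
$$
J(x,y)=\int_y^xp_y\,dF+\delta R(y).
$$
This is upper semicontinuous in $y$, because $R$ is continuous and $p_y$ is nondecreasing and right-continuous in $y$. Let $R(x)$ be its maximum on $[0,X]$ and $T(x)$ its largest maximizer. Define $\omega_x$ as the pair $(x,L(x))$ followed by $\omega_{T(x)}$, where
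$$
L(x)=(1-\delta)x+\delta p_{T(x)}(x)
$$
and $L(\infty)=\infty$.

The extended function $R$ is nondecreasing, and $R(x)\ge H(\epsilon)$. For $y\in(X,x]$, (3) therefore gives
$$
J(x,y)\le H(x)-H(y)+\delta R(y)<R(x).
$$
This proves parts 1 and 4.

For $z<y\le x<x'$ we have
$$
J(x',y)-J(x',z)=J(x,y)-J(x,z)+\int_x^{x'}(p_y-p_z)\,dF.\tag{4}
$$
Taking $y=T(x)$ shows that $T$ is nondecreasing. If $x_n\downarrow x$, then $T(x_n)$ decreases to some $y\in[T(x),x]$, and $J(x,y)=\lim R(x_n)\ge R(x)$. Hence $y=T(x)$, and $T$ is right-continuous. Part 2 follows from the definition of $\omega_x$.

For part 3, put $y=T(x')$. If $y\le x$, then $R(x')\le H(x')-H(x)+J(x,y)$, as required. Otherwise $R(x')\le H(x')-H(y)+R(y)$, and we repeat the argument with $y$ in place of $x'$. By part 4, this ends after finitely many steps. ∎

A *ladder* is a compact set $\mathcal L$ of plans, together with a function $R$, such that:

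- **(L1)** $\mathcal L$ is totally ordered coordinatewise, and every $y\in[0,U]$ is the first state of some member.
- **(L2)** $\sigma\mathcal L\subseteq\mathcal L$.
- **(L3)** Each $\omega\in\mathcal L$ satisfies $J(y_0,\sigma\omega)=R(y_0)$ and $J(x,\omega)\le R(x)$ for all $x\ge y_0$.

**Lemma A.2.** *A ladder exists for every $\epsilon\ge0$. For $\epsilon>0$, the closure of $\{\omega_y\}$ is a ladder with the function $R$ of Lemma A.1.*

*Proof.* The family in Lemma A.1 satisfies (L1)–(L3). For $\epsilon>0$, take its closure. For $\epsilon=0$, take $\epsilon_n\downarrow0$ such that these closures converge in the Hausdorff metric and the functions $R_n$ converge uniformly. This is possible by compactness, Lemma A.1(3) and the Arzelà–Ascoli theorem.

Conditions (L1) and (L2) pass to closures and Hausdorff limits. By continuity of $J$ and $R$, so do the equality in (L3) and the inequality for $x>y_0$. For $x=y_0$ we have $J(x,\omega)=\delta R(x)\le R(x)$. ∎

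In any ladder, applying (L3) to a plan with first state $\lambda/2$ gives, for $0<\lambda\le x$,
$$
R(x)\ge(1-\delta)\,r(\lambda),\qquad r(\lambda)=\tfrac\lambda2\big(F(\lambda)-F(\lambda/2)\big)>0.\tag{5}
$$
In particular $y_1<y_0$ whenever $y_0>0$, since otherwise $R(y_0)=\delta R(y_0)$.

The next lemma rules out deviations that combine floors and quotes.

**Lemma A.3.** *Suppose consumers accept exactly the quotes up to $b_{h'}(v)$, and the prescribed quote is the point of $[l,g(l)]$ nearest to $b_{h'}(v)$. Suppose also that $l\le b_{h'}(v)<g(l)$ implies $b_{h''}(v)\le b_{h'}(v)$ for every later history $h''$. If no one-shot change of floor is profitable, then (E3) holds.*

*Proof.* Fix any sequence of signals and floors, and a consumer. She cannot buy before the first period in which $b_{h'}(v)\ge l$. If $b_{h'}(v)\ge g(l)$ in that period, she accepts every quote, and $g(l)$ is the best one. Otherwise the prescribed quote earns $b_{h'}(v)$, and no later sale earns more. So the prescribed quotes are optimal along every sequence of floors. Deviations in floors alone are covered by the one-shot deviation principle, since profit is bounded and discounted. ∎

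*Proof of Proposition 4.1.* Fix a ladder. An *anchor* is either one of its plans or a lottery over two plans that are adjacent in the order. Adjacent plans have the same first state by (L1). For an anchor $\alpha$, call this state $y(\alpha)$, and put $l(\alpha)=\mathbb E_\alpha l_0$ and $b_\alpha=\mathbb E_\alpha b_\omega$. Then $b_\alpha(y(\alpha))=l(\alpha)$. Anchors are totally ordered by stochastic dominance, and all three objects are nondecreasing in this order.

Every finite $l$ between zero and the greatest first floor equals $l(\alpha_l)$ for some anchor $\alpha_l$. To see this, take the largest plan with $l_0\le l$. If its first floor is below $l$, mix it with the smallest plan with $l_0\ge l$, which is adjacent to it. The selection is monotone in $l$, hence measurable.

Play is governed by a current anchor $\alpha$, initially a plan with first state $U$.

- The signal draws $\omega$ from $\alpha$, and the prescribed floor is $l_1(\omega)$. After this floor the new anchor is $\sigma\omega$.
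- After any other floor $l$, the new anchor is $\alpha_l$ if $l<l(\alpha)$. Otherwise it remains $\alpha$.
- With new anchor $\alpha'$, consumers accept quotes up to $b_{\alpha'}(v)$. The monopoly quotes the nearest point of $[l,g(l)]$.

The anchor never rises, and the state is always that of the anchor.

Once $\omega$ is drawn, the future floors are those of $\sigma\omega$. A consumer's optimal payoff is then $v-p_{\sigma\omega}(v)$, so the prescribed thresholds satisfy (E1). The argument in Section A.1 gives (E2).

At state $x$, conforming earns $R(x)$ by (L3). A deviation that leaves the anchor unchanged sells nothing and earns $\delta R(x)$. For any other deviation, let $\omega^+$ be the highest plan in $\alpha_l$. The price function is at most $p_{\omega^+}$, so the deviation earns at most $J(x,\omega^+)\le R(x)$. Since $b_\alpha$ never rises, Lemma A.3 gives (E3). ∎

### A.3 Proof of Theorem 4.2

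We need two lemmas. The first uses the notation of Lemma A.1.

**Lemma A.4.** *Let $\epsilon>0$, $x<\infty$ and $z<T(x)$.*

1. *If $z\in M(x)$, then $p_z(x)<p_{T(x)}(x)$.*
2. *If $x<x'\le U$, then $J(x',z)<J(x',T(x))$.*

*Proof.* Put $y=T(x)$, so that $p_z\le p_y$. Suppose that $p_z(x)=p_y(x)$. We show that $J(x,z)>J(x,y)$, which is impossible.

The sequences $z_k=T^k(z)$ and $y_k=T^k(y)$ both reach zero. Let $j\ge1$ be the first index at which they agree. They agree from then on, and $L(z_k)<L(y_k)$ for $k<j$. Define
$$
a_z(v)=\max_{k<j}\delta^k\big(v-g(L(z_k))\big),\qquad a(v)=\sup_{k\ge j}\delta^k\big(v-g(L(y_k))\big)^+,
$$
and define $a_y$ like $a_z$. Then $a_y<a_z$, and
$$
v-p_z(v)=\max\{a_z(v),a(v)\},\qquad v-p_y(v)=\max\{a_y(v),a(v)\}.
$$
Equality at $x$ forces $a_z(x)\le a(x)$. All slopes of $a_z$ are at least $\delta^{j-1}$, and all slopes of $a$ are at most $\delta^j$. Hence $a_z\le a$ on $[0,x]$, and $p_z=p_y$ there.

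Under $\omega_z$ every consumer buys no later than under $\omega_y$, and those in $[z,y)$ buy strictly earlier. By (2), $J(x,z)>J(x,y)$. This proves part 1.

For part 2, use (4) with $y=T(x)$. Both $J(x,y)-J(x,z)$ and the integral are nonnegative. If $z\notin M(x)$, the former is positive. If $z\in M(x)$, the integral is positive by part 1 and continuity in $v$. ∎

**Lemma A.5.** *Let $\epsilon\ge0$. If $\omega$ belongs to a ladder and $J(x,\omega)=R(x)$, then*
$$
R(y_0)\le\int_{y_0}^x(v-\epsilon)^+dF .
$$

*Proof.* The monopoly could skip the first step of the plan. By (L2) and (L3),
$$
\int_{y_0}^xp_\omega\,dF+\delta R(y_0)=R(x)\ge J(x,\sigma\omega)=\int_{y_0}^xp_{\sigma\omega}\,dF+R(y_0).
$$
Moreover,
$$
p_\omega-p_{\sigma\omega}\le b_\omega-p_{\sigma\omega}=(1-\delta)(v-p_{\sigma\omega})\le(1-\delta)(v-\epsilon)^+ .
$$
Combine the two displays and divide by $1-\delta$. ∎

*Proof of Theorem 4.2.* Fix any equilibrium. For $X=X_0,\dots,X_m$ in turn, we prove two statements about every history $h$ with $x_h>0$.

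- **(a)** If $x_h\le X$, then $\Pi_h=R(x_h)$. The chosen floor leads to a state $z\in M(x_h)$, equals $L(z)$, and has price function $p_z$.
- **(b)** If $0\le y\le X$ and $y<x_h$, then $\Pi_h\ge R(y)$ and $q_h\ge p_{T(y)}$.

By (1), statement (a) implies $q_h\le p_{T(x_h)}$.

*Base case.* Floor zero has price function $p_0=\min\{v,\epsilon\}$ and clears the market. If $x_h\le X_0$, it earns $H(x_h)$. A positive floor leaves a state $z>0$ and earns at most $H(x_h)-(1-\delta)H(z)$. This gives (a). For (b), floor zero earns at least $H(y)=R(y)$, and $q_h\ge p_0$ by Proposition 3.1.

Now assume (a) and (b) for $X=X_i$, and put $X'=X_{i+1}$. Consider a history $h$ with state $x>X$, and any signal. A floor $l$ leads to a history $h'$, whose state we call $z$.

*Step 1: the chosen floor earns at least $J(x,y)$ for every $y\le X$.* Consider a floor $l>L(y)$. Then $z>0$. If $z\le y$, then (a) gives
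$$
l=b_{h'}(z)\le b_z(z)=L(z)\le L(y),
$$
a contradiction. So $z>y$, and (b) gives $b_{h'}\ge b_y$ and $\Pi_{h'}\ge R(y)$. This floor therefore earns at least $\int_z^xp_y\,dF+\delta R(y)$. Also
$$
l\ge b_{h'}(z)\ge b_y(z)\ge L(y)+(1-\delta)(z-y).
$$
Thus $z\to y$ as $l\downarrow L(y)$, and the claim follows from (E3).

*Step 2: suppose the chosen floor leads to $z\le X$. Then $z$ maximizes $J(x,\cdot)$ on $[0,X]$, the floor is $L(z)$, and the price function is $p_z$. If $z>0$, the following state is $T(z)$ almost surely.*

For $z=0$ this follows from Step 1. For $z>0$, (a) gives $\Pi_{h'}=R(z)$, $b_{h'}\le b_z$ and $l=b_{h'}(z)\le L(z)$. So the price function is at most $p_z$, and the profit is at most $J(x,z)$. By Step 1, equality holds and $z$ is a maximizer.

The two price functions are continuous, so they agree on $[z,x)$. Evaluating them at $z$ gives $l=L(z)$, and hence $q_{h'}(z)=p_{T(z)}(z)$. By (a), $q_{h'}$ is an average of functions $p_w$ with $w\in M(z)$. Lemma A.4(1) forces $w=T(z)$ almost surely. Therefore $b_{h'}=b_z$, and the price function equals $p_z$ at every value.

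*Step 3: (a) holds for $X'$.* Let $D$ be the supremum of $\Pi_h-R(x_h)$ over histories with state in $(X,X']$, if there are any. It is finite, and it is nonnegative by Step 1 and Lemma A.1(4).

At such a history, a chosen floor leading to $z\le X$ earns $R(x)$ by Step 2. By (3), a floor leading to $z>X$ earns at most
$$
H(x)-H(z)+\delta\big(R(z)+D\big)<R(x)+\delta D .
$$
Hence $D\le\delta D$, so $D=0$. Floors of the second kind then earn less than $R(x)$ and are never chosen. Step 2 gives the rest of (a).

*Step 4: (b) holds for $X'$.* Let $X<y\le X'$ and $y<x$, and put $w=T(y)\le X$. Step 1 gives $\Pi_h\ge J(x,w)\ge R(y)$.

If the chosen floor leads to $z>w$, then (b) for $X$ gives $b_{h'}\ge b_w$ and $l\ge b_{h'}(z)\ge L(w)$. The price function is then at least $p_w$. If it leads to $z\le w$, then Step 2 and Lemma A.4(2) force $z=w$, and the price function is $p_w$. By (1), $q_h\ge p_w$.

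This completes the induction. Profit is $R(U)$, and by (a) and Step 2, play almost surely follows a plan $\omega_z$ with $z\in M(U)$. The first floor $L(z)$ determines $z$.

Let $y_0,y_1,\dots$ be the states of this plan, put $y_{-1}=U$, and let $n$ be the first index with $y_n=0$. For $0\le k\le n-2$ we have $T(y_k)>0$, so $y_k>X_0$. Lemma A.5 gives
$$
H(\epsilon)\le R(y_k)\le\int_{y_k}^{y_{k-1}}(v-\epsilon)^+dF .
$$
Summing over $k$ yields $(n-1)H(\epsilon)\le\mathbb E(V-\epsilon)^+$, that is, $n\le N$. ∎

### A.4 Proof of Theorem 4.3

The following bounds do not involve the cap.

**Lemma A.6.** *Let $0<\lambda<U$, and let $\omega$ belong to a ladder for any $\gamma\ge1$ and $\epsilon\ge0$.*

1. *If $y_0\le X<\infty$, $K\ge1$ and $l_K>\lambda$, then*
$$
(1+\lambda/X)^{K-1}\le\frac{XF(X)}{(1-\delta)\,r(\lambda)} .
$$
2. *There is an integer $K$, depending only on $F$, $\lambda$ and $\delta$, such that $l_K\le\lambda$ and $(1-\delta)K\to0$ as $\delta\to1$.*

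*Proof.* For part 1, put $m_k=F(y_k)-F(y_K)$. For $1\le k\le K$, Lemma A.5 and (L3) give
$$
X(m_{k-1}-m_k)\ge R(y_k)\ge J(y_k,\sigma^K\omega)\ge\lambda m_k .
$$
Thus $m_{k-1}\ge(1+\lambda/X)m_k$. Since $y_K\ge l_K>\lambda$, the case $k=K$ and (5) give $Xm_{K-1}\ge(1-\delta)r(\lambda)$. Finally, $m_0\le F(X)$.

For part 2, fix a finite $X\in(\lambda,U]$. If $k\ge1$ and $y_k>X$, then Lemma A.5 and (5) give $H(y_{k-1})-H(y_k)\ge(1-\delta)r(\lambda)$. So the state is at most $X$ after at most
$$
1+\frac{H(U)-H(X)}{(1-\delta)\,r(\lambda)}
$$
steps. By part 1, all floors are at most $\lambda$ after a further $O(\log\frac1{1-\delta})$ steps. The least $K$ that works for all ladder plans therefore satisfies
$$
\limsup_{\delta\to1}\,(1-\delta)K\le\frac{H(U)-H(X)}{r(\lambda)}.
$$
Let $X\to U$. ∎

*Proof of Theorem 4.3.* Floor zero guarantees $\mathrm{PS}\ge\mathbb E\min\{V,\epsilon\}$, and feasibility gives $\mathrm{TS}\le\mathbb EV$. The two nonnegative differences sum to $\Delta$, which proves the first display.

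By Theorem 4.2, floor zero is posted in some period $n\le N$. A consumer can wait for it, so $\mathrm{CS}\ge\delta^N\mathbb E(V-\epsilon)^+$. Since $1-\delta^N\le(1-\delta)N$, the second display follows.

For uniformity, recall that equilibrium play follows a ladder plan. Fix $\lambda$ and take $K$ from Lemma A.6(2). Each consumer obtains at least $\delta^K(v-\epsilon-\gamma\lambda)^+$. Hence
$$
\Delta\le(1-\delta)K\,\mathbb EV+\gamma\lambda
$$
for every $\epsilon>0$ and every equilibrium. Let $\delta\to1$ and then $\lambda\to0$. ∎

### A.5 Proof of Theorem 4.4

*The path.* Fix $a\in(0,1]$ with $X=(1+a)\ell<U$. Consider the floors $l_k=\ell\delta^{ak}$. Along them, the most a consumer will pay in period $k$ is
$$
b^{(k)}(v)=\inf_{j\ge1}\big\{(1-\delta^j)v+\delta^{j(1+a)}\gamma l_k\big\}.
$$
Since $1-s^{1+a}\le(1+a)(1-s)$ on $[0,1]$,
$$
\min\{v/(1+a),\ \gamma l_k\}\le b^{(k)}(v)\le v.\tag{6}
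$$
By homogeneity and (6), the solution of $b^{(k)}(y_k)=l_k$ is $y_k=\beta l_k$, where $\beta\in[1,1+a]$ does not depend on $k$. These states and floors form a plan $\omega^*$.

*Its payoffs.* A consumer receives $\sup_k\delta^k(v-\gamma\ell\delta^{ak})^+$. Because $s(1-s^a)\le a$ on $(0,1]$, this lies between $(v-\gamma\ell)^+$ and $(v-\gamma\ell)^++a\gamma\ell$.

Consumers with $v\ge X$ buy at once. A consumer with $v<\ell$ buys in a period $k$ with $l_k\le v$, that is, with $\delta^k\le(v/\ell)^{1/a}$. Hence
$$
\int_X^Uv\,dF\le\mathrm{TS}\le\int_\ell^Uv\,dF+\int_0^\ell v\,(v/\ell)^{1/a}dF .
$$
As $a\to0$, consumer and total surplus converge to those of the one-period range $[\ell,\gamma\ell]$, uniformly in $\delta$. Fix $a$ small enough for the required accuracy. It remains to support $\omega^*$ in equilibrium.

*Profit from conforming.* By (D) and the standing assumptions, there are a constant $C$ and, for each $\theta\in(0,1)$, a constant $c_\theta>0$ such that
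$$
F(x)\le Cx,\qquad F(x)-F(\theta x)\ge c_\theta x\qquad(0<x\le X).\tag{7}
$$
Let $\delta\ge\frac12$ and $n=\lceil1/\log(1/\delta)\rceil$, so that $\frac1{2e}\le\delta^n\le\frac1e$. From state $y_k$, the plan sells to $[y_{k+n},y_k)$ within $n$ periods, at prices of at least $l_{k+n}$. Its continuation profit is therefore at least
$$
\delta^nl_{k+n}\big(F(y_k)-F(e^{-a}y_k)\big)\ge c_*y_k^2,\tag{8}
$$
where $c_*>0$ depends on neither $k$ nor $\delta$. Its profit from the initial state is at least $\ell(1-F(X))>0$.

*Profit from deviating.* Fix a ladder for $\epsilon=0$. After the first change of floor, say at state $x$, take a ladder plan with first state $x$ as the anchor. Apply the deviation rule of Section A.2 to the posted floor, and follow the strategies of that section from then on. As shown there, the deviation earns at most $R(x)$ and the continuation is an equilibrium.

Let $\omega$ be a ladder plan with first state $x\in(0,X]$. Apply Lemma A.6(1) with state bound $x$ and $\lambda=\theta x$. By (7), its right side is at most $2C/((1-\delta)\theta^2c_{1/2})$. So the floor of $\omega$ at some index $K=O(\log\frac1{1-\delta})$, with $K\ge1$ independent of $x$, is at most $\theta x$. It follows that $b_\omega(v)\le(1-\delta^K)v+\gamma\theta x$.

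Given $\xi>0$, take $\theta\le\xi/\gamma$. For $\delta$ close to one, every such plan satisfies
$$
b_\omega(v)\le\xi(v+x).\tag{9}
$$
Since $p_{\sigma\omega}\le b_\omega$, (2) and (7) give $R(x)\le2\xi Cx^2$. Choose $\xi$ so that
$$
2\xi C\le c_*,\qquad\xi(2\gamma+2)\le1 .
$$
By (8), no change of floor is profitable at any state $y_k$.

At the initial state, (2) and Lemma A.6(2) give $R(U)\le(1-\delta)K\,\mathbb EV+\gamma\lambda$ for each $\lambda\in(0,U)$ and its corresponding $K$. So $R(U)\to0$ as $\delta\to1$, and no change of floor is profitable there either.

*Quotes.* Along $\omega^*$, consumers accept quotes up to $b^{(k)}(v)$, and the monopoly quotes the nearest permitted price. This satisfies (E1) and (E2), as in Section A.2.

It remains to check the hypothesis of Lemma A.3. Thresholds never rise along $\omega^*$ or within the punishment. For the passage from one to the other, suppose $l_k\le b^{(k)}(v)<\gamma l_k$. By (6), $v<2\gamma l_k$. Every later punishment has state at most $y_k\le2l_k$. By (9), the consumer's threshold there is at most
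$$
\xi(2\gamma+2)l_k\le l_k\le b^{(k)}(v).
$$
Lemma A.3 now gives (E3). ∎
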